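# A Sharp Collusion Threshold for Weak Private Information Retrieval with Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand et al. optimized the class of Sun-Jafar-type weak private information retrieval (WPIR) schemes and left open the converse for arbitrary schemes. We prove converses for all one-round, zero-error schemes with $M$ files replicated on $N$ servers, any $T<N$ of which collude. Let $r=T/N$, and let the maximal leakage be at most $\log(Mp)$. The normalized download is at least $(1-p)/(1-r)$ if $r\le 2/3$, and at least $3-2p/r$ if $r\ge 2/3$. These bounds are attained to within $3/M$ for $1/M\le p\le r$ and for $r/2+1/M\le p\le r$, respectively. Thus, as $M\to\infty$, time-sharing between a direct download and a perfectly private retrieval gives the entire optimal trade-off if and only if $T/N\le 2/3$. Above this threshold, every Sun-Jafar-type scheme is asymptotically suboptimal for $r/2<p<r$. The class becomes optimal to first order when $r\to1$, with $p$ proportional to $1-r$ and $M(1-r)\to\infty$. Finally, we find the exact capacity for every $M$ under a tail constraint on pointwise leakage at the levels $\log(M/k)$, $k$ an integer, for colluding replicated servers and for non-colluding MDS-coded servers.

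## I. Introduction

In *Private Information Retrieval* (PIR), a client downloads one of $M$ files from $N$ servers and hides the index of that file. The rate of a scheme is the file size divided by the expected download. Sun and Jafar [3], [4] showed that the best rate against any $T$ colluding servers is $(1+r+\cdots+r^{M-1})^{-1}$, where $r=T/N$. Banawan and Ulukus [5] obtained the same formula, with $r=K/N$, for non-colluding servers that use a $(K,N)$-MDS code.

*Weak* PIR (WPIR) allows some leakage in return for a higher rate. A standard measure is maximal leakage ($\mathsf{MaxL}$) [10]. Lin et al. determined the WPIR capacity of a single server [7]. For several non-colluding servers, they proved converses under a restriction on the query and answer alphabets [6]. Their $\mathsf{MaxL}$ bound is tight for two servers and two files. Better non-colluding schemes, which sometimes download the file directly from one server, appear in [8], [9].

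WPIR with collusion was introduced by Anand et al. [2]. Their *Sun-Jafar-type* schemes run a perfectly private protocol on the desired file and a random number $M'$ of other files. In [1] they showed that, under $\mathsf{MaxL}$, time-sharing between $M'=0$ and $M'=M-1$ is best within this class when $T/N\le0.60199$. They also showed by example that intermediate values of $M'$ can help at larger ratios.

This leaves open whether the threshold behavior belongs to the problem or only to the class. To our knowledge, no converse for arbitrary WPIR schemes with $1<T<N$ has been published. We show that the problem itself has a threshold, and we locate it in the limit of many files. The organization and contributions are as follows.

- Section II gives the model and recalls the schemes of [2]. Section III states the results.
- Theorem 1, proved in Section IV, is the main result. For $T/N\le2/3$, no scheme improves on the normalized download of time-sharing by more than $3/M$. For $T/N>2/3$ and $M\to\infty$, the optimal scheme at rates between $1/2$ and $1$ downloads one or two files from a single server. It beats the whole Sun-Jafar-type class.
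- Theorem 2, proved in Section V, gives bounds at every leakage level for $T/N\ge2/3$. They match to first order as $T/N\to1$ in the scaling stated in the abstract. There, intermediate values of $M'$ are asymptotically optimal among all schemes.
- Theorem 3, proved in Section VI, concerns a tail constraint on pointwise maximal leakage [11] at the levels $\log(M/k)$, $k$ an integer. Under this constraint, the schemes of [2] are exactly optimal for every $M$, in both the colluding and the MDS-coded setting.

Our converses start from the entropy inequalities of [4], [5]. The main new ingredient is an explicit attack, in which a coalition guesses the desired file from the Shapley values [12] of the information in its own answers.

*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $(x)_+=\max(x,0)$ and $\mathbb E[Y;\mathcal E]=\mathbb E[Y\mathbf 1_{\mathcal E}]$. For a set function $h$, let $\partial_mh(S)=h(S\cup m)-h(S\setminus m)$. The symbol $\operatorname{avg}$ denotes the uniform average over coalitions. The base of $\log$ is 2.

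## II. System Model and Review of Weak Sun-Jafar-type Schemes

Each of $N$ servers stores $M\ge2$ independent, uniformly distributed files $W_1,\dots,W_M$ of equal size. The desired index $\theta$ is uniform on $[M]$. The client sends a query $Q_l$ to each server $l$, and the tuple $(\theta,Q_1,\dots,Q_N)$ is independent of the files. The answer $A_l$ is a function of $Q_l$ and the stored data, and its length is determined by $Q_l$. The client must recover $W_\theta$ without error. We assume neither linearity nor any bound on the file size or the answer lengths.

Let $D$ be the expected total download divided by the file size, so that the rate is $1/D$. A *coalition* is a set $\mathcal T$ of $T$ servers, where $1\le T<N$. We put $r=T/N$. As in [1], [2],
$$\rho^{\mathsf{MaxL}}=\max_{\mathcal T}\log\sum_{q}\max_{m\in[M]}\mathsf P(Q_{\mathcal T}=q\mid\theta=m).$$
We call a scheme *$p$-private* if $\rho^{\mathsf{MaxL}}\le\log(Mp)$. Equivalently, no coalition can guess $\theta$ with probability greater than $p$.

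### A. Review of the schemes from [2]

Define
$$\gamma(x)=\frac{1-r^x}{1-r}.$$
The client draws $M'\in[0:M-1]$ from a distribution $\mathsf P_{M'}$. If $M'=0$, it downloads $W_\theta$ from one random server. If $M'=k-1\ge1$, it runs the scheme of [4] on $W_\theta$ and $k-1$ random other files. The posterior of each coalition is then uniform on these $k$ files. By [1], [2],
$$D=\mathbb E[\gamma(M'+1)],\qquad \frac{2^{\rho^{\mathsf{MaxL}}}}{M}=\mathsf P_{M'}(0)\Big(r+\frac{1-r}{M}\Big)+\sum_{k=2}^M\frac{\mathsf P_{M'}(k-1)}{k}.\tag{1}$$
By *time-sharing* we mean a distribution supported on $\{0,M-1\}$.

The MDS setting is used only in Theorem 3. There, each file is separately encoded by an MDS code of dimension $K<N$ and length $N$. Coalitions are single servers, and $r=K/N$. The direct download contacts $K$ random servers, and the scheme of [5] replaces that of [4]. Equation (1) is unchanged.

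## III. Problem Formulation and Main Results

Let $D^*_M(p)$ be the infimum of $D$ over all $p$-private schemes and all file sizes. Its reciprocal is the WPIR capacity. A direct download gives $D^*_M(p)=1$ for $p\ge r+(1-r)/M$, so the range of interest for large $M$ is $p\le r$.

### A. Main results

**Theorem 1.** *Consider replicated storage with $r=T/N<1$ and $M\ge2$.*

*(a) If $r\le2/3$, every $p$-private scheme satisfies*
$$D\ge\frac{1-p}{1-r}.$$
*For $1/M\le p\le r$, time-sharing attains this bound to within $3/M$.*

*(b) If $r\ge2/3$, every $p$-private scheme satisfies*
$$D\ge3-\frac{2p}{r}.$$
*For $r/2+1/M\le p\le r$, a scheme that contacts one random server attains this bound to within $3/M$.*

*(c) If $r>2/3$, there is a constant $c(r)>0$, independent of $M$, such that every $p$-private Sun-Jafar-type scheme satisfies*
$$D\ge3-\frac{2p}{r}+c(r)\Big(1-\frac pr\Big).$$

For the next result, let $p_0=\ln(1/r)$ and
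$$\Phi(p)=\frac1{1-r}\begin{cases}1-\dfrac{p}{e\,p_0},&0\le p\le p_0,\\[2mm] 1-r^{1/p},&p\ge p_0.\end{cases}$$

**Theorem 2.** *Consider replicated storage with $2/3\le r<1$, and let $1/M\le p\le1$. Then*
$$r\,\Phi(p)\le D_M^*(p)\le\Phi(p-1/M)+1,$$
*and a Sun-Jafar-type scheme meets the upper bound. In particular, for fixed $x>0$, if $r\to1$ and $M(1-r)\to\infty$, then*
$$(1-r)\,D^*_M\big((1-r)x\big)\longrightarrow\begin{cases}1-x/e,&x\le1,\\ 1-e^{-1/x},&x\ge1.\end{cases}$$

By (1), the corresponding limit for time-sharing is $1$ for every $x$.

**Theorem 3.** *Consider either replicated storage with $r=T/N<1$ or non-colluding MDS-coded storage with $r=K/N<1$. Let $k\in[2:M]$ and $0\le\eta\le r$. Require that, for every coalition, the event $\max_m\mathsf P(\theta=m\mid Q_{\mathcal T})>1/k$ has probability at most $\eta$. The minimum download over all such schemes is*
$$1+\Big(1-\frac\eta r\Big)\big(r+\cdots+r^{k-1}\big).$$
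*It is attained by $\mathsf P_{M'}(0)=\eta/r=1-\mathsf P_{M'}(k-1)$.*

In the terminology of [11], this constraint says that the pointwise maximal leakage exceeds $\log(M/k)$ with probability at most $\eta$. The case $k=M$, $\eta=0$ gives the capacities of [4], [5].

### B. Examples illustrating the threshold

**Example 1.** Let $(N,T)=(3,2)$. For $M=4$, an intermediate value of $M'$ improves on time-sharing [1, Example 2]. By Theorem 1(a), the gain from this or any other scheme is at most $3/M$. Moreover, $D^*_M(p)\to3(1-p)$ for $0<p\le2/3$.

**Example 2.** Let $(N,T)=(4,3)$ and $p=3/8+1/M$, and let $M\to\infty$. Time-sharing has download $5/2$. The best Sun-Jafar-type scheme mixes $M'=1$ and $M'=2$ and has download $139/64\approx2.17$. By Theorem 1(b), the optimum is $2$.

## IV. Proof of Theorem 1: The Threshold $2/3$

We fix one guessing rule for all coalitions. For each realization of the queries, we bound its success probability from below by a linear function of information quantities. This function is the same for every coalition, so Han's inequality bounds its average.

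### A. Achievability and part (c)

The guessing probability of a mixture of schemes is at most the mixture of their guessing probabilities.

For (a), time-share with $\mathsf P_{M'}(0)=(p-1/M)/r$. By (1), the scheme is $p$-private and $D\le(1-p+1/M)/(1-r)$. Here $1/(1-r)\le3$.

For (b), we run the single-server scheme of [7] at a random server. With probability $w$, the client requests $W_\theta$. Otherwise, it requests the unordered pair formed by $W_\theta$ and a random other file. A coalition contains the chosen server with probability $r$, so it guesses correctly with probability at most $(1+w)r/2+1/M$. Taking $w=2(p-1/M)/r-1$ gives $D=2-w=3-2p/r+2/(rM)$. Here $2/r\le3$.

For (c), put $c_k=\gamma(k)+2/(rk)-3$. Then $c_2=(1-r)^2/r>0$. For $k\ge3$, $c_k$ is increasing in $r\in[2/3,1)$, and it equals $3(1/k-(2/3)^k)>0$ at $r=2/3$. Also, $c_k\to1/(1-r)-3>0$ as $k\to\infty$. Hence $c(r)=\inf_{k\ge2}c_k$ is positive. By (1),
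$$D+2p/r-3\ge c(r)\big(1-\mathsf P_{M'}(0)\big)\quad\text{and}\quad \mathsf P_{M'}(0)\le p/r.$$
This proves (c).

### B. Information profiles

A *state* $\omega$ is a realization of $\theta$ and all the queries. From now on, entropies are conditioned on a state and measured in units of one file. Let $A$ be the tuple of all answers, and let $\Omega=[M]\setminus\theta$. For a coalition $\mathcal T$, define
$$f(S)=I(A_{\mathcal T};W_S)\quad(S\subseteq[M]),\qquad J(S)=I(A;W_S\mid W_\theta)\quad(S\subseteq\Omega),\qquad t=J(\Omega).$$
The function $f$ depends only on the queries of $\mathcal T$, so the coalition knows it. The function $J$ does not depend on the coalition.

**Lemma 1.**

*(a) The increments $\partial_mf(S)$ and $\partial_mJ(S)$ lie in $[0,1]$ and are nondecreasing in $S$. For $m\in\Omega$ and $S\subseteq\Omega$, we have $\partial_mf(S\cup\theta)\le\partial_mJ(S)$.*

*(b) For $S\subseteq\Omega$,*
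$$H(A_{\mathcal T}\mid W_S,W_\theta)\le t-J(S),\qquad \operatorname{avg}H(A_{\mathcal T}\mid W_S)\ge r\,(1+t-J(S)).$$

*(c) $D\ge1+\mathbb E[t]$.*

*Proof.* For $m\notin S$, independence of the files gives $\partial_mf(S)=1-H(W_m\mid A_{\mathcal T},W_S)$ and $\partial_mJ(S)=1-H(W_m\mid A,W_S,W_\theta)$. This proves (a).

The answers are functions of the files and determine $W_\theta$. Hence $H(A\mid W_S,W_\theta)=t-J(S)$ and $H(A\mid W_S)=1+t-J(S)$. As in [4], Han's inequality [14] gives $\operatorname{avg}H(A_{\mathcal T}\mid W_S)\ge rH(A\mid W_S)$. This proves (b). Finally, the download in a state is at least $H(A)=1+t$. ∎

For $S\subseteq\Omega$, put $\delta(S)=\partial_\theta f(S)=I(A_{\mathcal T};W_\theta\mid W_S)$, and let $\delta_0=\delta(\emptyset)$. Lemma 1 gives
$$0\le\partial_m\delta\le\partial_mJ,\qquad \delta_0\le\delta(S)\le1,\qquad \delta(S)\le f(S\cup\theta)\le\delta_0+J(S),\tag{2}$$
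$$\operatorname{avg}\delta(S)\ge r-(1-r)(t-J(S)).\tag{3}$$

A *guessing rule* assigns to the queries of a coalition a probability vector $(\varphi_m)_{m\in[M]}$. Write $p_\omega=\operatorname{avg}\varphi_\theta$. For any rule, a $p$-private scheme satisfies
$$\mathbb E[p_\omega]\le p.\tag{4}$$

### C. The guessing rule

Give the files independent arrival times, uniform on $[0,1]$. Let $h$ be a set function with $h(\emptyset)=0$, and let $S_u$ be the set of elements of its ground set that arrive before time $u$. The *Shapley value* of $m$ is the expected increase of $h$ when $m$ arrives, namely $\int_0^1\mathbb E\,\partial_mh(S_u)\,du$ [12], [13]. These values sum to the value of $h$ on the ground set. We also use the identity
$$\frac{d}{du}\,\mathbb E\,h(S_u)=\sum_m\mathbb E\,\partial_mh(S_u).\tag{5}$$

Let $s_m$ be the Shapley values of $f$, and let $G=\sum_ms_m=H(A_{\mathcal T})$. The coalition guesses as follows.

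- If $G\ge1$, it uses $\varphi_m=(s_m-\tau_0)_+$, where $\tau_0\ge0$ makes the sum equal to one.
- If $0<G<1$, it uses $\varphi_m=s_m/G$.
- If $G=0$, it guesses arbitrarily.

**Lemma 2.** *For every state with $t\le2$, there are a number $\lambda\ge0$ and a nonnegative measure $\nu$ on the subsets of $\Omega$, of total mass at most one, such that*
$$\varphi_\theta\ge\int\delta\,d\nu-\lambda\quad\text{for every coalition,}\tag{6}$$
$$\int(2-t+J)\,d\nu\ge2-t+3\lambda.\tag{7}$$

We first deduce the converses from this lemma. Let $t\le 2$.

If $r\le2/3$, the right side of (3) equals $(1-r)(2-t+J(S))-(2-3r)$. Averaging (6) and using (7), we get
$$p_\omega\ge(1-r)(2-t+3\lambda)-(2-3r)-\lambda\ge r-(1-r)t.$$
If $r\ge2/3$, the right side of (3) is at least $\frac r2(2-t+J(S))$, because $1-r\le r/2$. Hence
$$p_\omega\ge\tfrac r2(2-t+3\lambda)-\lambda\ge\tfrac r2(2-t).$$
In each case the final bound is negative for $t>2$, so it holds in every state. Taking expectations and using (4) and Lemma 1(c) proves the lower bounds in (a) and (b).

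### D. Proof of Lemma 2

Fix the state. In this subsection, expectations are over the arrival times and any auxiliary coins. Let $\mathbf S\subseteq\Omega$ be the set of files that arrive before $\theta$. Then $s_\theta=\mathbb E\,\delta(\mathbf S)$.

If $G<1$, put $\tau=0$. Otherwise, let $\tau\ge0$ solve
$$s_\theta-\tau+\sum_{m\in\Omega}(s_m-\tau)_+=1.\tag{8}$$
If $G\ge1$ and $s_\theta>\tau$, then $\tau=\tau_0$. It follows that in all cases
$$\varphi_\theta\ge s_\theta-\tau.\tag{9}$$

**Case 1: $t\le1$.** In this case we abbreviate $J=J(\mathbf S)$ and $\delta=\delta(\mathbf S)$. Fix an event $\mathcal H$ of probability $1/2$ on which $J$ takes its largest values, with ties broken independently of the coalition. We first show that
$$\tau\le\mathbb E[(J+\delta_0-1)_+;\mathcal H].\tag{10}$$

Suppose $\tau>0$, and let $Z=\{\theta\}\cup\{m:s_m>\tau\}$. By (8), $|Z|\tau=\sum_{m\in Z}s_m-1$. Since $s_\theta\le1$, this forces $|Z|\ge2$. Let $P$ be the set of files that arrive no later than the last member of $Z$. All increments of $f$ are nonnegative, so $\sum_{m\in Z}s_m\le\mathbb Ef(P)$.

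The event $\mathcal E$ that $\theta$ is last in $Z$ has probability $1/|Z|\le1/2$ and is independent of $P$. On this event, $P=\mathbf S\cup\theta$. By (2),
$$\tau\le\mathbb E[f(\mathbf S\cup\theta)-1;\mathcal E]\le\mathbb E[(J+\delta_0-1)_+;\mathcal E].$$
This implies (10) by the choice of $\mathcal H$.

Next, we claim that
$$\varphi_\theta\ge\frac{\delta_0}2+\mathbb E\big[(2-t)\delta-(1-t+J)\delta_0;\mathcal H\big].\tag{11}$$

*Case 1(a): $\delta_0\ge1-t$.* By (9), (10) and $\delta\ge\delta_0$, it suffices to prove
$$(1-t)(\delta-\delta_0)+(J+\delta_0-1)_+\le J\delta_0.$$
If $J+\delta_0\le1$, this follows from $1-t\le\delta_0$ and $\delta-\delta_0\le J$. Otherwise, the left side is at most $(1-J)(1-\delta_0)+J+\delta_0-1=J\delta_0$.

*Case 1(b): $\delta_0<1-t$.* Here $G\le\delta_0+t<1$. Since $1/G\ge2-G$ for $G>0$, we have $\varphi_\theta\ge(2-t-\delta_0)\,\mathbb E\delta$. Outside $\mathcal H$, use $(2-t-\delta_0)\delta\ge\delta_0$. On $\mathcal H$, use $\delta_0\delta\le\delta_0(\delta_0+J)\le\delta_0(1-t+J)$. This proves (11).

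The right side of (11) equals $\mathbb E[(2-t)\delta(\mathbf S)+(t-J)\delta(\emptyset);\mathcal H]$. It is therefore $\int\delta\,d\nu$ for a nonnegative measure $\nu$ of mass $\mathbb E[2-J;\mathcal H]\le1$. For this measure, the left side of (7) is
$$\mathbb E\big[(2-t)(2-t+J)+(t-J)(2-t);\mathcal H\big]=2-t.$$
So the lemma holds with $\lambda=0$.

**Case 2: $t=1+y$ with $0<y\le1$.**

**Step (i): Construction of $\nu$.** Let $z_m\in[0,1]$, $m\in\Omega$, be the Shapley values of $J$. They sum to $t$. Define
$$\bar J=\mathbb EJ(\mathbf S),\qquad J_m^-=\mathbb EJ(\mathbf S\setminus m),$$
$$b_m=\mathbb E[J(\mathbf S\cup m)-J(\mathbf S)]=\int_0^1(1-u)\,\mathbb E\,\partial_mJ(S_u)\,du.$$
By (5), and by writing $\mathbb EJ(\mathbf S\cup m)$ in two ways,
$$\bar J=\sum_{m\in\Omega}b_m,\qquad \bar J+b_m=z_m+J_m^-.\tag{12}$$

Define $0<\lambda_0<\lambda_1$ by
$$\sum_m(z_m-\lambda_0)_+=1+\lambda_0,\qquad\sum_m(z_m-\lambda_1)_+=\lambda_1.$$
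These are the solutions of (8) for $s_\theta=0$ and $s_\theta=1$, when each other $s_m$ is replaced by $z_m$. Put
$$\mu=\lambda_1-\lambda_0,\qquad C=\{m:z_m>\lambda_0\},\qquad n=|C|,\qquad k=n+1.$$
Since $\sum_{m\in C}z_m=1+k\lambda_0$, we have $n\ge2$ and $k\lambda_0\le y$. For $m\in C$, let
$$d_m=(z_m-\lambda_1)_+,\qquad\mu_m=\min(z_m,\lambda_1)-\lambda_0,\qquad x_m=\mu-\mu_m\ge0.$$
Then $z_m-\lambda_0=d_m+\mu_m$, and
$$\sum_{m\in C}d_m=\lambda_1,\qquad\sum_{m\in C}\mu_m=1-\mu,\qquad X:=\sum_{m\in C}x_m=k\mu-1.\tag{13}$$
In particular, $1/k\le\mu<1$.

For $m\in C$, let $\mathcal A_m$ be the event $\mathbf S\cap C=C\setminus m$. It has probability $1/(nk)$. Put
$$\alpha_m=\mathbb E[\partial_mJ(\mathbf S);\mathcal A_m]\le b_m,$$
and choose $w_m\in[0,1]$ with $w_m(b_m-\alpha_m)=\min(d_m,b_m-\alpha_m)$. Form a random set $\mathbf S_m$ from $\mathbf S$ by adding $m$ always on $\mathcal A_m$, and with probability $w_m$ outside $\mathcal A_m$. Then
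$$\mathbb EJ(\mathbf S_m)=\bar J+\min(b_m,\alpha_m+d_m).\tag{14}$$
We take
$$\lambda=\lambda_0,\qquad \nu=\sum_{m\in C}\mu_m\operatorname{Law}(\mathbf S_m).$$
This measure has mass $1-\mu$ and does not depend on the coalition.

**Step (ii): Proof of (6).** Fix a coalition. Put $\varepsilon=1-s_\theta$ and
$$\pi_m=\mathbb E[\delta(\mathbf S\cup m)-\delta(\mathbf S)]\quad(m\in\Omega),\qquad \tilde\pi_m=\mathbb E\,\delta(\mathbf S_m)-s_\theta\quad(m\in C).$$
Then $0\le\tilde\pi_m\le\pi_m$, and (5) gives $\sum_m\pi_m=s_\theta-\delta_0$. When $m$ arrives at time $u$, the file $\theta$ is still absent with probability $1-u$. With $S_u\subseteq\Omega$, Lemma 1(a) therefore gives
$$s_m=\int_0^1\mathbb E\big[\partial_mf(S_u\cup\theta)-(1-u)\partial_m\delta(S_u)\big]du\le z_m-\pi_m.\tag{15}$$

We also need an upper bound on $\tilde\pi_m$. Given $\mathcal A_m$, the arrival time of $\theta$ has density proportional to $u^{n-1}(1-u)$. Given only $m\notin\mathbf S$, the density is proportional to $1-u$. The first conditioning makes this time stochastically later and also puts all of $C\setminus m$ in $\mathbf S$. So $\mathbf S$ is stochastically larger under the first conditioning. Since $\delta$ is nondecreasing and $\mathsf P(m\notin\mathbf S)=1/2$,
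$$\mathbb E[1-\delta(\mathbf S)\mid\mathcal A_m]\le\mathbb E[1-\delta(\mathbf S)\mid m\notin\mathbf S]\le2\varepsilon.$$
Bound the increment of $\delta$ by $1-\delta(\mathbf S)$ on $\mathcal A_m$, and by the increment of $J$ elsewhere. This gives
$$\tilde\pi_m\le\frac{2\varepsilon}{nk}+w_m(b_m-\alpha_m)\le\mu\varepsilon+d_m.\tag{16}$$

We have $\int\delta\,d\nu=(1-\mu)s_\theta+\sum_{C}\mu_m\tilde\pi_m$. By (9), it suffices to prove
$$\tau\le\lambda_0+\mu s_\theta-\sum_{m\in C}\mu_m\tilde\pi_m.\tag{17}$$
If $\tau\le\lambda_0$, this follows from $\mu_m\le\mu$ and $\sum_C\tilde\pi_m\le s_\theta$.

Suppose $\tau>\lambda_0$. By (8) and (15),
$$\varepsilon+\tau\le\sum_{m\in C}(z_m-\pi_m-\tau)_+.\tag{18}$$
This forces $\tau\le\lambda_1$, so we can write $\tau=\lambda_1-\mu\xi$ with $0\le\xi<1$. By convexity, $(z_m-\tau)_+\le d_m+\xi\mu_m$. Substituting this into (18) and using (13) gives $\xi\ge\varepsilon$.

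By (16) and $\xi\ge\varepsilon$, the number $(\mu_m/\mu)\tilde\pi_m$ is at most $d_m+\xi\mu_m$. It is also at most $\pi_m$. Hence
$$(z_m-\pi_m-\tau)_+\le d_m+\xi\mu_m-\frac{\mu_m}{\mu}\tilde\pi_m.$$
Substituting this sharper bound into (18) gives $\mu\xi\ge\mu\varepsilon+\sum_C\mu_m\tilde\pi_m$, which is (17).

**Step (iii): Reduction of (7).** Inequality (7) is equivalent to
$$\int J\,d\nu\ge\lambda_1+2\lambda_0-y\mu.\tag{19}$$
Put $\beta=k\lambda_0/n$, so that $\beta\le2\lambda_0$ and $n\beta\le y$. For $m\in C$, Lemma 3 in the Appendix gives
$$b_m\ge\frac{z_m^2}2,\qquad J_m^-\ge\beta,\qquad k\alpha_m+J_m^-\ge2\beta+\frac{1-y}n.\tag{20}$$
Let $v=\lambda_1+\beta-\bar J$. We claim that
$$\mathbb EJ(\mathbf S_m)\ge\lambda_1+d_m+\beta-(v-\alpha_m)_+.$$
This is immediate from (14) if $\alpha_m+d_m\le b_m$. Otherwise $d_m>0$, and (12) and (20) give $\mathbb EJ(\mathbf S_m)=z_m+J_m^-\ge\lambda_1+d_m+\beta$.

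Since $\mu_m=\mu$ whenever $d_m>0$, (13) gives $\sum_C\mu_m(\lambda_1+d_m)=\lambda_1$. Therefore
$$\int J\,d\nu\ge\lambda_1+(1-\mu)\beta-\sum_{m\in C}\mu_m(v-\alpha_m)_+.$$
Using $k\mu=1+X$ and $k\lambda_0=n\beta$, we see that (19) follows from
$$k\sum_{m\in C}\mu_m(v-\alpha_m)_+\le(n-1)\beta X+k\mu(y-n\beta).\tag{21}$$

**Step (iv): Proof of (21).** The right side is nonnegative, so we may assume $v>0$. Put $\sigma=v/\mu$, and let $a_m=b_m-d_m$ for $m\in C$. By (12) and (13),
$$a_m=v+J_m^--\beta-x_m,\qquad\sum_{m\in C}a_m\le\beta-v.\tag{22}$$
If $x_m=0$, then (20) gives $a_m\ge v=\sigma\mu_m$. If $x_m>0$, then $d_m=0$ and
$$a_m\ge\tfrac12(\lambda_0+\mu_m)^2\ge2\lambda_0\mu_m\ge\beta\mu_m.$$
If $\sigma>\beta$, these bounds and (22) would give $(1-\mu)\beta\le\beta-\mu\sigma$, a contradiction. Thus $\sigma\le\beta$, and $a_m\ge\sigma\mu_m$ for every $m\in C$.

Apply this lower bound to all but one term of the sum in (22). We get $a_m\le\beta-\sigma+\sigma\mu_m$, and hence
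$$J_m^-\le2\beta-\sigma-\sigma x_m+x_m.$$
Since $kv=\sigma(1+X)$, the last inequality of (20) now gives
$$k(v-\alpha_m)\le\sigma(X-x_m)+x_m-\frac{1-y}n.\tag{23}$$

We deduce that, for every $m\in C$,
$$k\mu_m(v-\alpha_m)_+\le\mu_m\beta X+\mu x_m(y-\beta).\tag{24}$$

- If $x_m\le1/n$, the right side of (23) is at most $\beta X+x_m(y-\beta)$, and (24) follows.
- If $x_m>1/n$, then $\mu_m\le\mu(1-x_m)\le\mu(n-1)x_m$. So $\mu_m\beta\le\mu x_m(y-\beta)$, and (24) follows from $k(v-\alpha_m)_+\le kv\le\beta(1+X)$.

Summing (24), the left side of (21) is at most
$$\beta X\big(1-\mu+\mu(n-1)\big)+\mu X(y-n\beta).$$
Since $n\ge2$ and $X\le k$, this proves (21). The proofs of Lemma 2 and Theorem 1 are complete. ∎

## V. Proof of Theorem 2: Heavy Collusion

The function $\gamma(1/p)=(1-e^{-p_0/p})/(1-r)$ is convex for $p\ge p_0$, and the linear part of $\Phi$ is its tangent at $p_0$. Thus $\Phi$ is convex and decreasing. The inequality $xe^{-x}\le1/e$ shows that $\Phi(p)\le\gamma(1/p)$ for all $p>0$.

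**Converse.** Let $\kappa$ be the inverse function of $r\gamma(\cdot)$, defined on $[0,r/(1-r))$. It is increasing and convex, with $\kappa(0)=0$. Since $\gamma(x+1)=1+r\gamma(x)$,
$$\kappa(r(1+a))=\kappa(a)+1.\tag{25}$$
Each coalition computes $h_m=H(A_{\mathcal T}\mid W_{[m+1:M]})$, so that $0=h_0\le\cdots\le h_M$. If $0<h_M<r/(1-r)$, it guesses according to
$$\varphi_m=\frac{\kappa(h_m)-\kappa(h_{m-1})}{\kappa(h_M)}.$$
Otherwise, it guesses arbitrarily.

Consider a state with $1+t<r/(1-r)$, and let $a=t-J([\theta+1:M])$. We have $h_M\le H(A)=1+t$. By Lemma 1(b), $h_{\theta-1}\le a$ and $\operatorname{avg}h_\theta\ge r(1+a)$. Jensen's inequality and (25) give $p_\omega\ge1/\kappa(1+t)$. Therefore
$$1+t\ge r\gamma(1/p_\omega)\ge r\Phi(p_\omega).$$
In every other state, $1+t\ge r\Phi(0)\ge r\Phi(p_\omega)$. Lemma 1(c), Jensen's inequality and (4) now give $D\ge r\Phi(p)$.

**Achievability.** Let $p'=p-1/M$. If $p'\ge p_0$, run the scheme of Section II-A on $\min(M,\lceil1/p'\rceil)$ files. Otherwise, use $\min(M,\lceil1/p_0\rceil)$ files with probability $p'/p_0$, and all $M$ files with the remaining probability. By (1) and $\gamma(\lceil x\rceil)\le\gamma(x)+1$, this scheme is $p$-private and has $D\le\Phi(p')+1$.

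The limit in the theorem follows from the two bounds, because $p_0/(1-r)\to1$. ∎

## VI. Proof of Theorem 3: Exact Capacity under Pointwise Leakage

**Achievability.** For the stated distribution, a posterior can exceed $1/k$ only if $M'=0$ and the coalition is contacted. This event has probability $(\eta/r)r=\eta$. The download is given by (1).

**Converse.** For $S\subseteq[M]$, let $g(S)=H(A_{\mathcal T}\mid W_{[M]\setminus S})$ in the replicated setting. In the MDS setting, let $g(S)=K\,H(A_l\mid W_{[M]\setminus S})$ for server $l$. In both settings,
$$g(\emptyset)=0,\qquad 0\le\partial_mg\le1,\qquad\mathbb E[\operatorname{avg}g([M])]\le rD.$$
For MDS storage, the bound on $\partial_mg$ holds because a server stores $1/K$ units of each file. Moreover, in every state,
$$\operatorname{avg}g(S\cup\theta)\ge r\big(1+\operatorname{avg}g(S\setminus\theta)\big).\tag{26}$$
For replication, this follows from Lemma 1(b). For MDS storage we argue as in [5]. Put $B=[M]\setminus(S\cup\theta)$. Then
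$$\sum_lH(A_l\mid W_B)\ge1+H(A\mid W_B,W_\theta)\ge1+\frac KN\sum_lH(A_l\mid W_B,W_\theta).$$
The last step holds because the answers of any $K$ servers are independent given any set of files. Multiplying by $r$ gives (26).

Now let $S_u\subseteq[M]$ contain each file independently with probability $u$. For fixed queries of a coalition, define
$$\psi(u)=\mathbb E\,g(S_u),\qquad g_m(u)=\mathbb E\,\partial_mg(S_u),\qquad\bar g(u)=\sum_m\mathsf P(\theta=m\mid Q_{\mathcal T})\,g_m(u).$$
By (5), $\sum_mg_m=\psi'$. If all posteriors are at most $1/k$, then $\bar g\le\psi'/k$. In any case,
$$\bar g\le\min(1,\psi')\le\frac{\psi'}k+1-\frac1k.$$

Put $\zeta(u)=1-(1-r)u$. Since $\mathbb Eg(S_u\cup m)=\psi+(1-u)g_m$ and $\mathbb Eg(S_u\setminus m)=\psi-ug_m$,
$$\mathbb Eg(S_u\cup m)-r\,\mathbb Eg(S_u\setminus m)=(1-r)\psi+\zeta g_m.$$
Let $\Psi$ be the mean of $\psi$ over states and coalitions. Apply (26) to $S_u$ and average. The bounds on $\bar g$ give
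$$(1-r)\Psi+\frac\zeta k\Psi'\ge r-\eta\Big(1-\frac1k\Big)\zeta.$$
After multiplication by $kr^k\zeta^{-k-1}$, the left side is the derivative of $r^k\zeta^{-k}\Psi$. Integrating over $[0,1]$, with $\Psi(0)=0$ and $\zeta(1)=r$, yields
$$rD\ge\Psi(1)\ge r\gamma(k)-\eta\,(\gamma(k)-1).$$
This is the claimed bound. ∎

## VII. Conclusion

For replicated storage with many files, time-sharing gives the whole optimal trade-off under maximal leakage exactly when $T/N\le2/3$. Above this threshold, retrieving one or two files from a single server is optimal at rates of at least $1/2$. Intermediate values of $M'$ become optimal to first order in the heavy-collusion limit of Theorem 2.

Several questions remain open. Theorem 1 leaves a gap of at most $3/M$ for finite $M$. For fixed $T/N>2/3$ and $p<r/2$, our bounds do not coincide. Theorems 1 and 2 do not cover MDS-coded storage, and we have not treated mutual information leakage.

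## Appendix: A Useful Lemma

We use the notation of Case 2 in Section IV-D, and write $z_C=\sum_{m\in C}z_m=1+n\beta$.

**Lemma 3.** *For every $m\in C$,*
$$b_m\ge\frac{z_m^2}{2},\qquad J_m^-\ge\frac{z_C-1}{n},\qquad k\alpha_m+J_m^-\ge\frac{2z_C-t}{n}.$$

*Proof.* The function $j(u)=\mathbb E\,\partial_mJ(S_u)$ takes values in $[0,1]$ and has integral $z_m$. Under these constraints, $b_m=\int_0^1(1-u)j(u)\,du$ is smallest when $j$ is the indicator of $[1-z_m,1]$. This proves the first inequality.

Let $F(u)=\mathbb EJ(S_u\cup C)$ and $F_m(u)=\mathbb EJ((S_u\cup C)\setminus m)$. Both are nondecreasing, $F_m\ge F-1$, and $F(1)=t$. By (5) and Lemma 1(a), $F$ is convex. Let $U$ and $V$ have densities $nu^{n-1}$ and $nk\,u^{n-1}(1-u)$ on $[0,1]$, respectively.

The last arrival time in $C$ is distributed as $U$. At that time, $J$ is at least the sum of the increments contributed by $C$. Hence $\mathbb EF(U)\ge z_C$. Restricting the expectation that defines $J_m^-$ to the event $\mathbf S\supseteq C\setminus m$ gives
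$$nJ_m^-\ge\mathbb EF_m(U)\ge z_C-1.$$
This is the second inequality.

By definition, $nk\,\alpha_m=\mathbb E[F(V)-F_m(V)]$. Since $V$ is stochastically smaller than $U$, we have $\mathbb EF_m(V)\le\mathbb EF_m(U)\le nJ_m^-$. Thus
$$n(k\alpha_m+J_m^-)\ge\mathbb EF(V).$$
By convexity of $F$, the function $q(u)=(t-F(u))/(1-u)$ is nondecreasing. So $1-V$ and $q(V)$ have nonpositive covariance, and
$$t-\mathbb EF(V)=\mathbb E[(1-V)q(V)]\le\mathbb E[1-V]\,\mathbb Eq(V)=\frac{2}{n+2}\,k\,\big(t-\mathbb EF(U)\big)\le2(t-z_C).$$
Hence $\mathbb EF(V)\ge2z_C-t$, which proves the third inequality. ∎
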